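# A direct convergence proof for totally asynchronous two-stage methods

Claude

*Autonomous unpublished manuscript*

**Summary.** Frommer and Szyld proved that the totally asynchronous block two-stage method converges in two settings: monotone matrices with a regular outer and weak regular inner splittings, and $H$-matrices with an outer $H$-splitting and $H$-compatible inner splittings. Delays and inner iteration counts may be unbounded, provided that every block is updated infinitely often and old data are eventually discarded. One short, self-contained proof of both results is given. It rests on a single diagonal dominance estimate and uses no general convergence theorem.

*Mathematics Subject Classification:* 65F10

## 1. Introduction and preliminaries

We are concerned with a real nonsingular linear system of order $n$,

$$Ax=b, \tag{1}$$

with solution $x_*$. Vectors are divided into $q$ blocks $x^{(1)},\dots,x^{(q)}$, and matrices are divided conformally. A block two-stage method is determined by an outer splitting $A=M-N$ with $M=\operatorname{diag}(M_i)$ and by inner splittings $M_i=F_i-G_i$. With $F=\operatorname{diag}(F_i)$ and $G=\operatorname{diag}(G_i)$ we have

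$$A=F-G-N. \tag{2}$$

In the totally asynchronous method the blocks are updated in any order, and each inner step may use a different set of delayed data. The main result of Frommer and Szyld [8, Theorems 4.3 and 4.4] is that this method converges for monotone matrices and for $H$-matrices, under the conditions on splittings and delays recalled below. For related multisplitting methods, see [1], [3].

The proof in [8] embeds the iteration in a product of infinitely many copies of $\mathbb R^n$ and applies a nonstationary version of a theorem from [7]. The required bound comes from an explicit formula for the iteration matrix of a whole inner loop. For $H$-matrices, this matrix is majorized by that of a monotone problem, using Ostrowski's bound for the inverse of an $H$-matrix.

The shortest later route known to us is the theory of flexible communication [6], [9], [10]. The idea of treating one inner step as a map of two arguments which contracts in a weighted max-norm, as in (4) below, belongs to that work. Along that route one needs a general convergence theorem, a translation of the two-stage method into the model of that theorem, and a contraction estimate for each class of matrices.

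Here we work on the original iterates, with a single estimate. We also reverse the reduction in [8]: after multiplication by $F^{-1}$, the monotone case satisfies the same dominance condition (3) as the $H$-matrix case. As a result, no product space, spectral radius or bound on an inverse is needed. Section 2 proves convergence under (3), and Sect. 3 checks (3) in the two settings. The individual techniques are classical and are credited where they occur, but no cited result is used in the proofs.

Inequalities and absolute values of vectors and matrices are taken entrywise. We write $[y]_p$ for the $p$-th entry of $y$ and $\mathbf 1$ for the vector of ones. For $v>0$ we put $\|y\|_v=\max_p |[y]_p|/[v]_p$, so that $\|y\|_v\le c$ means $|y|\le cv$.

A nonsingular matrix $B$ is *monotone* if $B^{-1}\ge O$. In that case $B^{-1}\mathbf 1>0$, since $B^{-1}$ has no zero row. An *$M$-matrix* is a monotone matrix with nonpositive off-diagonal entries. The *comparison matrix* $\langle B\rangle$ has diagonal entries $|b_{pp}|$ and off-diagonal entries $-|b_{pm}|$. If $\langle B\rangle$ is an $M$-matrix, then $B$ is an *$H$-matrix*.

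**Definition 1.1.** A *splitting* is a representation $B=P-Q$ with $P$ nonsingular. As in [8], it is

- (a) *regular* when $P^{-1}\ge O$ and $Q\ge O$;
- (b) *weak regular* when $P^{-1}\ge O$ and $P^{-1}Q\ge O$;
- (c) an *$H$-splitting* when $\langle P\rangle-|Q|$ is an $M$-matrix;
- (d) *$H$-compatible* when $\langle B\rangle=\langle P\rangle-|Q|$.

**Lemma 1.2.** *Suppose that $F,G,N\in\mathbb R^{n\times n}$ and a vector $v>0$ satisfy*

$$(|G|+|N|)\,v<\langle F\rangle v. \tag{3}$$

*Then there is a $\theta\in[0,1)$ such that $Fw=Gy+Nz$ implies*

$$\|w\|_v\le\theta\max\{\|y\|_v,\|z\|_v\}. \tag{4}$$

*Proof.* By (3), $\langle F\rangle v>0$ and $(|G|+|N|)v\le\theta\langle F\rangle v$ for some $\theta\in[0,1)$. Let $c$ be the maximum in (4), and choose a row $p$ with $|[w]_p|=\|w\|_v[v]_p$. Then

$$\|w\|_v\,[\langle F\rangle v]_p\;\le\;|f_{pp}|\,|[w]_p|-\sum_{m\ne p}|f_{pm}|\,|[w]_m|\;\le\;|[Gy+Nz]_p|\;\le\;\theta c\,[\langle F\rangle v]_p .$$

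Divide by $[\langle F\rangle v]_p$. □

This is the usual largest-entry argument for diagonally dominant matrices; cf. the norm bounds of Varah [13], Varga [14] and Hu [11].

## 2. Totally asynchronous two-stage methods

At step $k$, the blocks with indices in a set $J_k\subseteq\{1,\dots,q\}$ are updated. Block $i$ performs $s(i,k)\ge1$ inner steps. The inner step labelled $j$ takes block $\ell$ from the iterate numbered $r(\ell,j,k)$. Thus it uses the vector $z_{j,k}$ with blocks

$$z_{j,k}^{(\ell)}=x^{(\ell)}_{r(\ell,j,k)},\qquad \ell=1,\dots,q.$$

With $R_i=F_i^{-1}G_i$, Algorithm 4.1 of [8] takes the following form.

**Algorithm 2.1.** (Totally Asynchronous Two-stage) Starting from $x_0$, set for $k=1,2,\dots$

$$x_k^{(i)}=\begin{cases}x_{k-1}^{(i)}, & i\notin J_k,\\[1mm] R_i^{s(i,k)}z_{0,k}^{(i)}+\displaystyle\sum_{j=0}^{s(i,k)-1}R_i^jF_i^{-1}(Nz_{j,k}+b)^{(i)}, & i\in J_k.\end{cases} \tag{5}$$

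Let $S_k$ be the set of indices $r(\ell,j,k)$ used at step $k$, with $\min\emptyset=\infty$. The assumptions on the asynchronism are

$$\begin{cases}\text{(a) } S_k\subseteq\{0,\dots,k-1\}\text{ for every }k,\\ \text{(b) } \min S_k\to\infty\text{ as }k\to\infty,\\ \text{(c) each }i\in\{1,\dots,q\}\text{ lies in }J_k\text{ for infinitely many }k.\end{cases} \tag{6}$$

These are conditions (24) of [8]; see Remark 2.3 for a point of indexing.

**Theorem 2.2.** *Let the nonsingular matrix $A$ be written as in (2), with $F,G$ block diagonal and $F$ nonsingular. Suppose that (3) holds for some $v>0$ and that (6) holds. Then the iterates of Algorithm 2.1 tend to $x_*$, whatever the starting vector and the counts $s(i,k)\ge1$.*

*Proof.* Put $e_k=x_k-x_*$ and take $\theta$ from Lemma 1.2. Fix $k$ and $i\in J_k$, and write $s=s(i,k)$. Since $F$ and $G$ are block diagonal, Horner's rule turns (5) into $x_k^{(i)}=y_0^{(i)}$, where $y_s,\dots,y_0\in\mathbb R^n$ are given by

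$$y_s=z_{0,k},\qquad Fy_j=Gy_{j+1}+Nz_{j,k}+b,\quad j=s-1,\dots,0. \tag{7}$$

Subtracting $Fx_*=Gx_*+Nx_*+b$ and applying Lemma 1.2, we obtain

$$\|y_j-x_*\|_v\le\theta\max\{\|y_{j+1}-x_*\|_v,\ \|z_{j,k}-x_*\|_v\}.$$

If $|e_t|\le cv$ for all $t\in S_k$, then $y_s$ and all the $z_{j,k}$ in (7) lie within distance $c$ of $x_*$. Hence $y_{s-1},\dots,y_0$ lie, one after another, within distance $\theta c\le c$. Since $s\ge1$, this proves

$$|e_t|\le cv\ \text{ for all }t\in S_k\quad\Longrightarrow\quad |e_k^{(i)}|\le\theta c\,v^{(i)}\ \text{ for all }i\in J_k. \tag{8}$$

Call $c\ge0$ an *eventual bound* if $|e_k|\le cv$ for all sufficiently large $k$. By (6a), (8) and induction on $k$, we have $|e_k|\le\|e_0\|_v\,v$ for every $k$, because blocks outside $J_k$ do not change. So $\|e_0\|_v$ is an eventual bound.

Now let $c$ be any eventual bound. By (6b), the premise of (8) holds for all $k$ beyond some $K$. By (6c), each block $i$ is updated at some step beyond $K$. From that step on its value always comes from such an update, so $|e_k^{(i)}|\le\theta c\,v^{(i)}$. There are finitely many blocks, so $\theta c$ is an eventual bound.

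Thus $\theta^m\|e_0\|_v$ is an eventual bound for every $m$, and $e_k\to0$. □

The passage from $c$ to $\theta c$ is the classical mechanism behind asynchronous convergence theorems. See Bertsekas and Tsitsiklis [2], and the account of Miellou's macro-iterations in [5]; the subject goes back to Chazan and Miranker [4]. A scalar counterpart is [12, Lemma 3.2]. In the form used here, the argument does not depend on the size of $S_k$. Unbounded inner iteration counts, which are the reason for the infinite product in [8], therefore need no special treatment.

*Remark 2.3.* In [8, (24)] the restrictions on $r(\ell,j,k)$ are printed for $j<s(\ell,k)$, whereas the update of block $i$ uses $j<s(i,k)$. We read them as applying to every index that is used. The proof in [8] sets the remaining indices to $k-1$, and (6) covers that convention as well.

These indices cannot be left unrestricted. Take $n=q=2$, $b=0$, $x_0=\mathbf 1$ and

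$$F=I,\qquad G=\tfrac14I,\qquad N=\tfrac14\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

These matrices satisfy the hypotheses of both theorems in Sect. 3. Update the two blocks alternately, with $s=2$ for the active block and $s=1$ for the idle block $\ell$. Let $r(\ell,1,k)=0$ and let all other indices equal $k-1$. Every updated value is then at least $1/16$, although $x_*=0$.

## 3. Two-stage methods for monotone matrices and $H$-matrices

We now obtain Theorems 4.3 and 4.4 of [8], in that order.

**Theorem 3.1.** *Suppose that $A$ is monotone, that the splitting $A=M-N$ with $M=\operatorname{diag}(M_i)$ is regular, and that every splitting $M_i=F_i-G_i$ is weak regular. If (6) holds, then the iterates of Algorithm 2.1 tend to $x_*$, whatever the starting vector and the counts $s(i,k)\ge1$.*

*Proof.* Replacing $(A,b,F,G,N)$ by $(F^{-1}A,\,F^{-1}b,\,I,\,F^{-1}G,\,F^{-1}N)$ changes neither $x_*$ nor the iterates (5). The matrices $F^{-1}$, $F^{-1}G$ and $F^{-1}N$ are nonnegative. With $v=A^{-1}\mathbf 1>0$ we therefore have

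$$\bigl(\langle I\rangle-|F^{-1}G|-|F^{-1}N|\bigr)v=F^{-1}Av=F^{-1}\mathbf 1>0.$$

This is (3) for the new data, and Theorem 2.2 applies. □

**Theorem 3.2.** *Suppose that $A$ is an $H$-matrix, that $A=M-N$ with $M=\operatorname{diag}(M_i)$ is an $H$-splitting, and that every splitting $M_i=F_i-G_i$ is $H$-compatible. If (6) holds, then the iterates of Algorithm 2.1 tend to $x_*$, whatever the starting vector and the counts $s(i,k)\ge1$.*

*Proof.* By hypothesis, $B=\langle F\rangle-|G|-|N|=\langle M\rangle-|N|$ is an $M$-matrix. Hence $v=B^{-1}\mathbf 1>0$ and $Bv=\mathbf 1>0$. This is (3), and Theorem 2.2 applies. □

The weight vectors in these two proofs are the ones used in [8]. The other convergence results of that paper for two-stage methods are special cases. Indices $r(\ell,j,k)$ independent of $j$ give the outer asynchronous method [8, Theorems 3.3 and 3.4]. The choice $J_k=\{1,\dots,q\}$ and $r(\ell,j,k)=k-1$ gives the synchronous method [8, Theorems 2.2 and 2.3].
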